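# A short proof of the error bound for the smoothing penalty approach to second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen, Alcantara, Hao and Chen approximated the second-order cone complementarity problem (SOCCP) by an equation with a penalty parameter $\alpha$, a power parameter $\sigma$ and a smoothing parameter $\mu$. For a uniform $\xi$-$P$ function and a positive, decreasing smoothing function, they showed that the error is at most $C\alpha^{-1/(\xi\sigma)}$ once $\mu$ is small enough in terms of $\alpha$. We prove this theorem in full, with an explicit constant, by examining the sign of a single spectral value. No preliminary bound on the size or the infeasibility of the approximate solutions is needed. If the function is also locally Lipschitz, the same argument improves the exponent to $1/((\xi-1)\sigma)$.

**Keywords** Second-order cone · Complementarity problem · Penalty method · Error bound

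**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

Write $\mathcal K^m:=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1} : \|z_2\|\le z_1\}$ for the second-order cone in $\mathbb R^m$, with $\mathcal K^1=\mathbb R_+$, and set

$$\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n. \tag{1}$$

Vectors $x=(x^1,\dots,x^r)$ and maps $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^n$ are divided into blocks accordingly. The second-order cone complementarity problem (SOCCP) asks for a point $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{2}$$

Power penalty methods replace (2) by an equation. They were studied for $\mathcal K=\mathbb R^n_+$ by Wang and Yang [10] and Huang and Wang [7], and for second-order cones by Hao, Wan, Chi and Chen [6]. Hao, Nguyen and Chen [5] smoothed the penalty term for affine $F$. Nguyen, Alcantara, Hao and Chen [8] then treated nonlinear $F$ through the approximate penalty equation (APE)

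$$F(x)-\alpha\Phi^-(\mu,x)^\sigma=0, \tag{3}$$

in which $\Phi^-(\mu,x)$ approximates the projection of $-x$ onto $\mathcal K$. Their main result [8, Theorem 3.5] concerns a uniform $\xi$-$P$ function $F$ and a positive, decreasing smoothing function. It states that the solutions $x_*$ of (2) and $x_{\mu,\alpha}$ of (3) satisfy

$$\|x_{\mu,\alpha}-x_*\|\le \frac{C}{\alpha^{1/(\xi\sigma)}}\qquad\text{for all }\mu\in(0,\delta], \tag{4}$$

where $\delta>0$ depends on $\alpha$.

The only earlier proof of this result known to us is the one in [8], which has three stages. First, the solutions of (3) are shown to be bounded, in three cases [8, Proposition 3.3]. Second, their distance from the cone is estimated [8, Proposition 3.4]; for this step the reader is referred to the techniques of [6, Proposition 4.4]. Third, both estimates are combined with a bound on the projection of the Jordan product of $x^\nu_{\mu,\alpha}$ and $F_\nu(x_{\mu,\alpha})$, again in three cases.

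Our proof, given in Theorem 3.2, removes the first two stages and uses neither Jordan products nor projections. As in [8], we apply the $\xi$-$P$ inequality to $x_{\mu,\alpha}$ and $x_*$, and we bound the penalty at a nonnegative spectral value by its value at zero. The difference is that we expand the inequality in the spectral vectors of $x^\nu_{\mu,\alpha}$ and keep only the larger of the two resulting terms. If its spectral value is nonnegative, that term is a small multiple of the error. If its spectral value is negative, the term can be positive only when the penalty there is below $\sqrt2\|F(x_*)\|$, which forces the spectral value to be small. The second case exploits a negative contribution of the penalty that is discarded in [8]. Comparing a penalty term with the exact multiplier, here $F(x_*)$, is itself a classical idea for variational inequalities; see, for example, [2].

Section 2 fixes the notation and the assumptions. Section 3 contains the proof and two by-products: a bound that is explicit in $\mu$ for the usual smoothing functions, and a faster rate for locally Lipschitz $F$. Two examples follow in Sect. 4, and Sect. 5 concludes.

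## 2 Preliminaries

### 2.1 The second-order cone

Let $z=(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1}$ with $m\ge2$, and choose a unit vector $w$ with $z_2=\|z_2\|w$. The spectral decomposition of $z$ (see [4]) is

$$z=\lambda_1u_1+\lambda_2u_2,\qquad \lambda_i=z_1+(-1)^i\|z_2\|,\qquad u_i=\tfrac12\bigl(1,(-1)^iw\bigr). \tag{5}$$

The vectors $u_1,u_2$ are orthogonal, and

$$u_i\in\mathcal K^m,\qquad \|u_i\|=1/\sqrt2,\qquad 2\langle z,u_i\rangle=\lambda_i. \tag{6}$$

A one-dimensional block $t$ is identified with $(t,0)\in\mathbb R^2$, for which $\lambda_1=\lambda_2=t$. This preserves inner products and membership in the cone, so such blocks need no separate treatment.

By the Cauchy–Schwarz inequality, $\langle a,b\rangle\ge0$ for all $a,b\in\mathcal K^m$. Hence a solution $x_*$ of (2) is complementary block by block:

$$x_*^\nu\in\mathcal K^{n_\nu},\qquad F_\nu(x_*)\in\mathcal K^{n_\nu},\qquad \langle x_*^\nu,F_\nu(x_*)\rangle=0\qquad(\nu=1,\dots,r). \tag{7}$$

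### 2.2 The smoothed penalty term

Put $[t]_-:=\max\{0,-t\}$. The penalty term is built from a scalar function $\phi^-(\mu,t)$, defined for $\mu>0$ and $t\in\mathbb R$.

**Assumption 2.1** For each $\mu>0$, the function $\phi^-(\mu,\cdot)$ is nonnegative and nonincreasing. For each $t\in\mathbb R$, we have $\lim_{\mu\downarrow0}\phi^-(\mu,t)=[t]_-$.

Given $\mu,\alpha,\sigma>0$, we abbreviate

$$p(t):=\alpha\,\phi^-(\mu,t)^\sigma .$$

This function is also nonnegative and nonincreasing. If $x^\nu=\lambda_1u_1+\lambda_2u_2$ as in (5), the $\nu$th block of $\Phi^-(\mu,x)^\sigma$ is defined to be $\sum_i\phi^-(\mu,\lambda_i)^\sigma u_i$. Thus the APE (3) says that, in every block,

$$F_\nu(x)=p(\lambda_1)u_1+p(\lambda_2)u_2. \tag{8}$$

**Remark 2.1** In [8], $\phi^-$ is also required to be strictly positive and continuously differentiable. The monotonicity condition [8, Assumption 2.1(b)] is printed with a prime on $\phi^-$, but the proofs there use it as monotonicity of $\phi^-(\mu,\cdot)$ itself. This must be the intended meaning, since a positive function on $\mathbb R$ with nonincreasing derivative is constant. Example 2 shows that monotonicity cannot simply be omitted, even for $\sigma=1$.

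## 3 Error bounds for the smoothing power penalty approach

### 3.1 Convergence analysis

We work with the class of Tian, Hu and Yang [9], in the block form used in [8].

**Definition 3.1** Let $\xi>1$. The map $F$ is a *uniform $\xi$-$P$ function* with modulus $\rho>0$ if, for all $x,y\in\mathbb R^n$, there is an index $\nu$, which may depend on $x$ and $y$, such that

$$\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\ge\rho\|x-y\|^\xi. \tag{9}$$

For completeness, we first check that the two solutions being compared exist. The proof of the error bound does not use this lemma.

**Lemma 3.1** *Let $F$ be a continuous uniform $\xi$-$P$ function, and let $\phi^-$ satisfy Assumption 2.1 and be continuous in $t$. Then (2) has exactly one solution, and so does (3) for all $\mu,\alpha,\sigma>0$.*

**Proof** For two vectors $a=\sum_i\lambda_iu_i$ and $b=\sum_j\eta_jv_j$ decomposed as in (5), the numbers $\langle u_i,v_j\rangle$ are nonnegative, with all row and column sums equal to $1/2$. As in the usual proof of Klein's trace inequality [1], it follows that

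$$\Bigl\langle a-b,\ \sum_ip(\lambda_i)u_i-\sum_jp(\eta_j)v_j\Bigr\rangle=\sum_{i,j}(\lambda_i-\eta_j)\bigl(p(\lambda_i)-p(\eta_j)\bigr)\langle u_i,v_j\rangle\le0.$$

So the left-hand side $H$ of (3) is again a uniform $\xi$-$P$ function with modulus $\rho$. It is continuous, because in (8) the coefficient of the vector $w$ from (5) vanishes when $\lambda_1=\lambda_2$.

Since $\mathcal K$ is self-dual, (2) and (3) are the cases $(D,G)=(\mathcal K,F)$ and $(D,G)=(\mathbb R^n,H)$ of the problem

$$x\in D,\qquad \langle G(x),y-x\rangle\ge0\quad\text{for all }y\in D. \tag{10}$$

As $D$ is a product, (10) holds block by block. Two solutions $x,y$ therefore satisfy $\langle x^\nu-y^\nu,G_\nu(x)-G_\nu(y)\rangle\le0$ for every $\nu$, and so coincide by (9).

For existence we use the Hartman–Stampacchia theorem [3, Corollary 2.2.5]: problem (10) is solvable whenever $G$ is continuous and $D$ is nonempty, compact and convex. Choose $T>0$ with $\rho T^{\xi-1}>\|G(0)\|$, and let $x$ solve (10) on $D_T:=\{y\in D:\max_\nu\|y^\nu\|\le T\}$. Testing with $0$ in block $\nu$ gives $\langle x^\nu,G_\nu(x)\rangle\le0$ for every $\nu$. Then (9), applied to $G$ at $x$ and $0$, gives $\rho\|x\|^\xi\le\|x\|\|G(0)\|$, so $\|x\|<T$. For any $y\in D$, the point $x+t(y-x)$ thus lies in $D_T$ for small $t>0$, and (10) holds on $D$. □

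The next statement is [8, Theorem 3.5], with an explicit constant that is independent of $\alpha$, $\mu$ and $\phi^-$.

**Theorem 3.2** *Let $F$ be a uniform $\xi$-$P$ function with $\xi>1$ and modulus $\rho$, let Assumption 2.1 hold, and let $\sigma>0$. Suppose that $x_*$ solves (2), and put*

$$L:=\sqrt2\,\|F(x_*)\|,\qquad C:=\Bigl(\frac{(L+1)^{1+1/\sigma}}{\rho}\Bigr)^{1/\xi}.$$

*For every $\alpha>0$ there is $\delta>0$ such that every solution $x_{\mu,\alpha}$ of (3) with $\mu\in(0,\delta]$ satisfies*

$$\|x_{\mu,\alpha}-x_*\|\le \frac{C}{\alpha^{1/(\xi\sigma)}}.$$

**Proof** Set $R:=C\alpha^{-1/(\xi\sigma)}$ and $s:=((L+1)/\alpha)^{1/\sigma}$, so that $\rho R^\xi=(L+1)s$. As $\mu\downarrow0$, we have $p(0)\to0$ and $p(-s)\to L+1$. Choose $\delta>0$ such that

$$\sqrt2\,p(0)\le\rho R^{\xi-1}\quad\text{and}\quad p(-s)\ge L\qquad\text{for all }\mu\in(0,\delta]. \tag{11}$$

Let $x=x_{\mu,\alpha}$ and $d:=\|x-x_*\|$. We must show that $d\le R$, and may assume $d>0$. Take the index $\nu$ given by (9) for $x$ and $x_*$, and write $x^\nu=\lambda_1u_1+\lambda_2u_2$. By (7) and (8),

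$$\rho d^\xi\le\langle x^\nu-x_*^\nu,F_\nu(x)\rangle-\langle x^\nu,F_\nu(x_*)\rangle=\sum_{i=1}^2\Bigl(p(\lambda_i)\langle x^\nu-x_*^\nu,u_i\rangle-\lambda_i\langle F_\nu(x_*),u_i\rangle\Bigr).$$

Let $(\lambda,u)$ be the pair $(\lambda_i,u_i)$ with the larger summand. Then

$$\rho d^\xi\le2p(\lambda)\langle x^\nu-x_*^\nu,u\rangle-2\lambda\langle F_\nu(x_*),u\rangle. \tag{12}$$

*Case 1: $\lambda\ge0$.* We have $\langle F_\nu(x_*),u\rangle\ge0$, since both vectors lie in the cone. Also $0\le p(\lambda)\le p(0)$ and $\|u\|=1/\sqrt2$. Hence (12) gives

$$\rho d^\xi\le\sqrt2\,p(0)\,d, \tag{13}$$

and $d\le R$ by (11).

*Case 2: $\lambda<0$.* Since $\langle x_*^\nu,u\rangle\ge0$, we have $2\langle x^\nu-x_*^\nu,u\rangle\le\lambda$ by (6). Hence (12) gives

$$\rho d^\xi\le|\lambda|\bigl(2\langle F_\nu(x_*),u\rangle-p(\lambda)\bigr)\le|\lambda|\bigl(L-p(\lambda)\bigr). \tag{14}$$

The left-hand side is positive, so $p(\lambda)<L\le p(-s)$. As $p$ is nonincreasing, this forces $|\lambda|<s$. Therefore $\rho d^\xi\le Ls\le\rho R^\xi$, and again $d\le R$. □

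### 3.2 Choice of the parameters

Inequalities (13) and (14) were derived without using (11). For the usual smoothing functions, they show how small $\mu$ should be.

**Corollary 3.3** *In the setting of Theorem 3.2, suppose also that $\phi^-(\mu,t)\ge[t]_-$ for all $\mu$ and $t$. Then, for all $\mu,\alpha>0$, every solution of (3) satisfies*

$$\|x_{\mu,\alpha}-x_*\|\le\max\left\{\Bigl(\frac{\sqrt2\,\alpha\,\phi^-(\mu,0)^\sigma}{\rho}\Bigr)^{1/(\xi-1)},\ \Bigl(\frac{L^{1+1/\sigma}}{\rho\,\alpha^{1/\sigma}}\Bigr)^{1/\xi}\right\}.$$

**Proof** In Case 1, (13) gives the first bound. In Case 2, (14) gives $\alpha|\lambda|^\sigma\le p(\lambda)<L$, and then $\rho d^\xi\le L(L/\alpha)^{1/\sigma}$. □

The corollary applies to both functions used in the experiments of [8],

$$\phi_1^-(\mu,t)=\mu\ln(1+e^{-t/\mu}),\qquad \phi_2^-(\mu,t)=\tfrac12\bigl(\sqrt{4\mu^2+t^2}-t\bigr),$$

whose values at $t=0$ are $\mu\ln2$ and $\mu$.

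When $F$ is locally Lipschitz, the error decays faster in $\alpha$. This covers the continuously differentiable maps considered in [8]. An improvement of this kind was obtained by Wang and Yang [11] for bounded nonlinear complementarity problems with a Lipschitz, strongly monotone map.

**Corollary 3.4** *In the setting of Theorem 3.2, suppose also that $F$ is locally Lipschitz. Then there is a constant $C'$ with the following property. For every $\alpha>0$ there is $\delta>0$ such that every solution of (3) with $\mu\in(0,\delta]$ satisfies*

$$\|x_{\mu,\alpha}-x_*\|\le\frac{C'}{\alpha^{1/((\xi-1)\sigma)}}.$$

**Proof** For $\alpha\le1$, Theorem 3.2 gives the claim with any $C'\ge C$. Let $\alpha>1$, and keep the notation of its proof, so that $d\le C$. Let $\Lambda>0$ be a Lipschitz constant of $F$ on the closed ball of radius $C$ about $x_*$, and reduce $\delta$ so that also $p(0)\le\Lambda s$.

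In Case 1, (13) gives $\rho d^\xi\le\sqrt2\Lambda sd$. In Case 2, we have $|\lambda|<s$, and $p(\lambda)=2\langle F_\nu(x),u\rangle$ by (8). The first inequality in (14) then gives

$$\rho d^\xi\le2|\lambda|\,\langle F_\nu(x_*)-F_\nu(x),u\rangle\le\sqrt2\Lambda sd.$$

So we may take $C':=\max\bigl\{C,\ (\sqrt2\Lambda(L+1)^{1/\sigma}/\rho)^{1/(\xi-1)}\bigr\}$. □

## 4 Examples

**Example 1 (The exponent in Corollary 3.4 is sharp for each $\xi\ge2$)** Let $\mathcal K=\mathcal K^1\times\mathcal K^1$, $g(t):=|t|^{\xi-2}t$, and

$$F(x):=\bigl(2+g(x_1)-x_2,\ \ x_1+g(x_2-1)\bigr).$$

This map is continuously differentiable, and $x_*=(0,1)$ solves (2). The cross terms cancel in $\langle x-y,F(x)-F(y)\rangle$, and $(a-b)(g(a)-g(b))\ge2^{2-\xi}|a-b|^\xi$. So this inner product is at least a fixed positive multiple of $\|x-y\|^\xi$. One of the two blocks contributes at least half of it, and hence $F$ is a uniform $\xi$-$P$ function.

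Let Assumption 2.1 hold, and let $x$ solve (3) with $d:=\|x-x_*\|\le1/4$. From $F_2(x)=p(x_2)\ge0$ we get $x_1\ge-d^{\xi-1}$, so

$$p(-d^{\xi-1})\ge p(x_1)=F_1(x)\ge1-d^{\xi-1}-d\ge\tfrac12.$$

On the other hand, $p(-(4\alpha)^{-1/\sigma})\to1/4$ as $\mu\downarrow0$. Since $p$ is nonincreasing, for each $\alpha$ and all sufficiently small $\mu$ we obtain

$$\|x_{\mu,\alpha}-x_*\|\ge\min\bigl\{\tfrac14,\ (4\alpha)^{-1/((\xi-1)\sigma)}\bigr\}.$$

**Example 2 (Monotonicity of $\phi^-$ cannot be omitted)** Take $\mathcal K=\mathbb R_+$, $F(x)=x$ and $\sigma=1$, so that $x_*=0$. The function $\phi^-(\mu,t):=\phi_2^-(\mu,t)+\mu t^2$ is smooth and positive, and it converges pointwise to $[t]_-$. If $\alpha\mu<1/2$, then $x-\alpha\phi^-(\mu,x)$ is at least $1/(4\alpha\mu)-\alpha\mu>0$ at $x=1/(2\alpha\mu)$, and it is negative at $x=1/(\alpha\mu)$. So (3) has solutions that tend to infinity as $\mu\downarrow0$.

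## 5 Conclusions

For a uniform $\xi$-$P$ function and a nonnegative, nonincreasing smoothing function, the error bound of [8] follows from the single inequality (12) and the sign of one spectral value. The convergence of the smoothing function is needed only at the two points $0$ and $-s$, and the constant depends only on $\rho$, $\xi$, $\sigma$ and $\|F(x_*)\|$. If $F$ is also locally Lipschitz, the same inequality gives the exponent $1/((\xi-1)\sigma)$, which cannot be improved for any $\xi\ge2$.
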